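\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\defq}{\mathrm{def}_q}
\newcommand{\best}{\mathrm{def}^*}
\newcommand{\bestexp}{\mathrm{def}^*_{\exp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathrm{Exp}}

\begin{document}
\title{Contract Scheduling with Subset Queries:\\ Lower Bounds and Non-Exponential Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study schedules of contract algorithms for $n$ problems on $m$ identical processors, when an interruption asks for the solutions to an unknown set of $q$ problems. Angelopoulos and L\'opez-Ortiz proposed this setting as an open direction. We evaluate it by their measure, the {\em deficiency}, applied to the queried set.

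Let $a=(n-q+1)/(m\lceil q/m\rceil)$. For $a\ge1$, that is, when roughly at most half of the problems are queried, we prove that every schedule has deficiency at least $(1+a)^{1+a}/a^a$. This bound is within an additive $3/2$ of the optimum. It is the exact optimum whenever $m$ divides $q$ and $q$ divides $n+1$. If moreover $1<m<q$, then no exponential schedule attains it. Last, for fixed $m,q$ and all sufficiently large $n$, we show that some exponential schedule is optimal if and only if $q\le m$ or $m$ divides $q-1$.

\bigskip\noindent
{\bf Keywords}: Contract algorithms; interruptible algorithms; deficiency; makespan; lower bounds.
\end{abstract}

\section{Introduction}

A system that works on many problems in real time may know neither when it will be consulted nor which of its answers will be needed. A diagnostic system, for instance, may run a large number of evaluations, of which a given decision uses only a few. Suppose that the problems are solved by {\em contract algorithms}, which receive their running time in advance and return nothing if stopped early~\cite{RZ}. The system must then schedule executions of growing lengths, called {\em contracts}, and answer with the longest ones it has completed.

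Let there be $n$ problems and $m$ identical processors, and let $l_{p,t}$ be the length of the longest contract for problem $p$ completed by time $t$. If one problem is queried, the standard measure is the {\em acceleration ratio} $\sup_t\max_p t/l_{p,t}$. For the case in which all problems are queried, Angelopoulos and L\'opez-Ortiz~\cite{AL} introduced the {\em deficiency}. It divides $t$ by the least time in which the $m$ processors could have produced the reported answers. They asked whether their exponential schedule is optimal for any number of processors, and they proposed studying queries for a subset of the problems. We take up the subset problem, and examine in it how far exponential schedules can be improved.

\paragraph*{Related work}
The doubling schedule for $n=m=1$ is due to Russell and Zilberstein~\cite{RZ}. Several problems were treated in~\cite{ZCC}, and several processors in~\cite{BPZF}. Write
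\[
\Phi(a)=\frac{(1+a)^{1+a}}{a^a}.
\]
Bernstein {\em et al.}~\cite{BFZ} gave an exponential schedule of acceleration ratio $\Phi(n/m)$ and proved it optimal among cyclic schedules. L\'opez-Ortiz {\em et al.}~\cite{LAH} proved it optimal among all schedules, using Gal's reduction to geometric sequences~\cite{Gal}. For the deficiency, \cite{AL} gives constant upper bounds for all $m$. Its lower bounds concern $m=1$, where the optimum among round-robin schedules is $\Phi(1/n)$. The dependence on an optimal makespan is identified there as the obstacle for $m>1$.

We know of no earlier work on subset queries. If the number $q$ of queried problems is at most $m$, the makespan is a maximum, and the problem is essentially that of the acceleration ratio for $n-q+1$ problems. A similar reduction holds for multi-target ray search~\cite{ALP}. Our interest is in $q>m$, where answers must share processors.

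Exponential schedules are known to be suboptimal in other models. Angelopoulos~\cite{A} improves on them under a redundancy requirement by repeating each length, as our first schedule also does. Guo {\em et al.}~\cite{Guo} show that they are optimal for some average-case measures but not for others. For parallel ray search, Kupavskii and Welzl~\cite{KW} use a potential that compares the loads of the searchers with their progress. Our potential has similar ingredients but a different form.

\paragraph*{Contribution}
Let $a=(n-q+1)/(m\lceil q/m\rceil)$. Our main result is that for $a\ge1$ no schedule has deficiency below $\Phi(a)$ (Section~\ref{sec:general}). No assumption is made on the order of the contracts or on their assignment. In Section~\ref{sec:block} we give a schedule that matches this bound when $m\mid q$ and $q\mid n+1$. For example, if a bare majority is queried ($n=2q-1$) and $m\mid q$, the optimal deficiency is exactly $4$. The schedule uses the indivisibility of contracts: its lengths are chosen so that the offline solution cannot balance its loads.

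In Section~\ref{sec:exp} we show that exponential schedules miss this optimum whenever $1<m<q$. For $n=7$, $q=4$ and $m=2$, the best of them has deficiency about $4.28$. For fixed $m,q$ and large $n$, Sections~\ref{sec:exp} and~\ref{sec:one} together show that an exponential schedule is optimal precisely when $q\le m$ or $m\mid q-1$. Our lower bounds do not cover $a<1$, and so they leave aside the question of~\cite{AL} for $q=n$.

\section{Problem formulation and first bounds}

A {\em schedule} assigns to each contract a problem, a processor and an interval of time. Contracts on one processor do not overlap, idle time is allowed, and finitely many contracts finish in any bounded period. For a multiset $S$ of lengths, $\OPT(S)$ is the minimum makespan of $S$ on $m$ processors.

\begin{definition}
For $1\le q\le n$, the {\em $q$-deficiency} of a schedule $X$ is
\[
\defq(X)=\sup_t\ \max_{|Q|=q}\ \frac{t}{\OPT(l_{p,t}:p\in Q)}.
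\]
Here $Q$ ranges over sets of problems, and $t$ over the times at which every problem has a completed contract. If there is no such time, $\defq(X)=\infty$.
\end{definition}

The quotient is the largest factor by which an offline solution that knows $t$ and $Q$ can lengthen all $q$ reported contracts. For $q=1$ we recover the acceleration ratio, and for $q=n$ the deficiency~\cite[Corollary~1]{AL}. The worst query consists of the $q$ problems with the smallest $l_{p,t}$. We write $\best=\inf_X\defq(X)$ and
\[
h=\lceil q/m\rceil,\qquad H=hm,\qquad R=n-q+1,\qquad a=R/H .
\]
We will use three properties of $\Phi$:
\begin{equation}\label{eq:phi}
\Phi(a)=\min_{0<y<1}\frac1{y^a(1-y)},\qquad \Phi(a)\le e\Big(a+\frac12\Big),\qquad \Phi'(a)\ge e .
\end{equation}
The first is calculus. For the others, $\ln(\Phi(a)/e)=\int_a^{a+1}\ln u\,du$, so Jensen's inequality gives $1/\ln(1+1/a)\le\Phi(a)/e\le a+1/2$. Moreover, $\Phi'(a)=\Phi(a)\ln(1+1/a)$.

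\begin{lemma}\label{lem:deal}
If $y_1\ge\dots\ge y_q$, then $h\,y_{1+(h-1)m}\le\OPT(y_1,\dots,y_q)\le\sum_{i=0}^{h-1}y_{1+im}$.
\end{lemma}
\begin{proof}
Some $h$ of the $1+(h-1)m$ longest contracts share a processor. For the upper bound, deal the contracts to the processors cyclically. The first processor gets the largest load.
\end{proof}

In a {\em round-robin} schedule with lengths $x_0\le x_1\le\cdots$, contract $k$ belongs to problem $k\bmod n$ and runs on processor $k\bmod m$, with no idle time. The finish times $G_k=\sum_{0\le j\le k/m}x_{k-jm}$ are nondecreasing, so
\begin{equation}\label{eq:rr}
\defq(X)=\sup_{k\ge0}\frac{G_{k+n}}{\OPT(x_k,\dots,x_{k+q-1})}.
\end{equation}
The {\em exponential} schedule $\Exp_b$ is the round-robin schedule with $x_k=b^k$, where $b>1$. Thus
\begin{equation}\label{eq:exp}
\defq(\Exp_b)=\frac{b^{n+m}}{(b^m-1)\,\OPT(1,b,\dots,b^{q-1})},
\end{equation}
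and Lemma~\ref{lem:deal} gives
\begin{equation}\label{eq:expbounds}
\frac{b^R}{1-b^{-H}}\le\defq(\Exp_b)\le\frac{b^{R+H-m}}{h(1-b^{-m})}.
\end{equation}
The function~\eqref{eq:exp} is continuous and tends to infinity at both ends of $(1,\infty)$. We denote its minimum by $\bestexp$.

\begin{proposition}\label{prop:upper}
We have $\bestexp<e(a+1)$. If $a\ge1$, then $\bestexp<\Phi(a)+3/2$.
\end{proposition}
\begin{proof}
By~\eqref{eq:phi} and~\eqref{eq:expbounds}, $\bestexp\le\frac1h\Phi\big(\frac{R+H-m}{m}\big)<e(a+1)$. For $a\ge1$ we have $\Phi(a)\ge4+e(a-1)$, and $2e-4<3/2$.
\end{proof}

\section{A block schedule for $m$ dividing $q$}\label{sec:block}

Suppose that $m\mid q$ and $a\ge1$, so that $H=q$. Put $\alpha=\lfloor a\rfloor$ and $B=1+1/\alpha$. The {\em block schedule} has contracts $1,2,\dots$ of lengths
\[
x_{jq+u}=B^j\qquad(j\ge0,\ 1\le u\le q),
\]
and contract $k$ belongs to problem $k\bmod n$. Cut the sequence into {\em rounds} after every index congruent to $R$ modulo $m$. The contracts of a round go to distinct processors, the longer ones to the less loaded processors. There is no idle time. If $q\mid n+1$, then $q\mid R$, and all processors simply run the same sequence of lengths.

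\begin{theorem}\label{thm:block}
Let $m\mid q$ and $a\ge1$. The block schedule has $q$-deficiency at most $\Phi(a)+6/\lfloor a\rfloor$. If $q\mid n+1$, it has $q$-deficiency at most $\Phi(a)$.
\end{theorem}
\begin{proof}
For $k=jq+u$ as above, let
\[
A(k)=\alpha q+x_1+\dots+x_k=(\alpha q+u)B^j .
\]
Put $\Delta_k=0$ if $q\mid n+1$, and $\Delta_k=x_k/(\alpha+1)$ otherwise. If a round ends with contract $k$, its lengths differ by at most $\Delta_k$. When two oppositely sorted vectors are added, the spread (maximum minus minimum) of the sum is at most the larger of their spreads. The first round, which may be incomplete, leaves a spread of at most $1$. Hence contracts $1,\dots,k$ all finish by time
\[
\frac{A(k)-\alpha q}{m}+1+\Delta_k\le\frac{A(k)}m+\Delta_k .
\]

Consider an interruption at time $t$. Let $k\ge q$ be the least multiple of $m$ such that contracts $1,\dots,k+R$ have not all finished. Then $t\le A(k+R)/m+\Delta_{k+R}$. We claim that every query has makespan at least
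\begin{equation}\label{eq:blockopt}
\frac{A(k)}{m(\alpha+1)}.
\end{equation}
For $k=q$ this equals $h$, and the claim is clear. Otherwise write $k=jq+im$, with $j\ge1$ and $1\le i\le h$. The first $k+R-m$ contracts have finished, and the last $n$ of them belong to distinct problems. So the sorted answers to any query are at least $x_{k-m-q+2},\dots,x_{k-m+1}$.

In units of $B^{j-1}/\alpha$, exactly $(i-1)m+1$ of these lengths equal $\alpha+1$, and the rest equal $\alpha$. All loads are integers in these units. Some load is therefore at least
\[
\Big\lceil\frac{\alpha q+(i-1)m+1}{m}\Big\rceil=\alpha h+i
\]
units, which is~\eqref{eq:blockopt}.

Let $f=a-\alpha$. We have $A(k+q)=B\,A(k)$. As the lengths are nondecreasing, $A(k+fq)\le(1+f/\alpha)A(k)$, and thus $A(k+R)\le\frac a\alpha B^\alpha A(k)$. If $q\mid n+1$, then $a=\alpha$, and the ratio at time $t$ is at most $(\alpha+1)B^\alpha=\Phi(a)$. In general, $x_{k+R}\le A(k+R)/(\alpha q)$, so the ratio is at most
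\[
\frac a\alpha\Phi(\alpha)\Big(1+\frac1{\alpha(\alpha+1)}\Big)
\le\Phi(\alpha)+ef+\frac{e}{2\alpha}+\frac4\alpha
\le\Phi(a)+\frac6\alpha .
\]
Here we used~\eqref{eq:phi} and $\Phi(\alpha)\le4\alpha$.
\end{proof}

\section{Lower bounds on the $q$-deficiency}

In Section~\ref{sec:general} we bound the $q$-deficiency of all schedules for $a\ge1$. Section~\ref{sec:exp} separates the exponential schedules from the optimum. Section~\ref{sec:one} gives a tight bound for $m\mid q-1$ and large $n$.

\subsection{A lower bound for all schedules}\label{sec:general}

\begin{theorem}\label{thm:lower}
If $a\ge1$, then $\defq(X)\ge\Phi(a)$ for every schedule $X$.
\end{theorem}

Fix a schedule with $d=\defq(X)<\infty$. List its contracts by finish time, breaking ties arbitrarily, and call each completion a {\em step}. The {\em state} between two steps consists of the lengths $v_1\ge v_2\ge\cdots$ of all completed contracts, and of the latest finish times $\tau_1\ge\dots\ge\tau_m$ on the processors ($0$ for an unused one). The index $l$ of $v_l$ is the {\em rank} of that contract. Among equal lengths, later contracts rank first. We use primes for the state after a step, and {\em late} means ``beyond some step''.

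The $l$-th largest of the values $l_{p,t}$ is at most $v_l$. Interrupting just before a late step with finish time $T$, we obtain from Lemma~\ref{lem:deal}
\begin{equation}\label{eq:step}
T\le d\cdot\OPT(v_R,\dots,v_n)\le d\,U(v),\qquad\text{where } U(v)=\sum_{i=0}^{h-1}v_{R+im}.
\end{equation}
So $\tau_1\le dh\,v_R$ in late states, and every $v_l$ tends to infinity. Call a contract a {\em record} if it enters at a rank of at most $R$, and a {\em filler} otherwise. Fillers do not change $v_R$, so there are infinitely many records. For $h=1$ fillers can be discarded. For $h>1$ they may increase $U(v)$, and this is the main difficulty.

Assume, for a contradiction, that $\varepsilon=1-d/\Phi(a)>0$. Call the ranks $R,R+m,\dots,N=R+(h-1)m$ {\em marked}. For $z\in[0,1]$ put $Z=z^m$ and
\[
\kappa_l=(1-Z)\sum_{r\text{ marked},\ r\ge l}z^{r+1-l},\qquad
K(v)=\sum_{l=1}^N\kappa_lv_l,\qquad
L(\tau)=\sum_{i=1}^mz^{m+1-i}\tau_i .
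\]
Our potential is $\Psi_z=dK(v)-L(\tau)$. Informally, it is the contribution of the present state to the future slack in~\eqref{eq:step}, discounted by $z$ per step, if all future contracts enter at rank $1$ and the processors take turns. We will show that its negativity spreads from $z=1$ down to $z=0$, where it vanishes.

For $l\le N$, let $r(l)$ be the least marked rank that is at least $l$, and let $g(l)$ be the number of such marked ranks. Then
\begin{equation}\label{eq:kappa}
\kappa_l=z^{r(l)+1-l}\big(1-Z^{g(l)}\big).
\end{equation}
In particular $\kappa_1\le\dots\le\kappa_R$, and by~\eqref{eq:phi},
\begin{equation}\label{eq:kappaone}
d\kappa_1=dz^R(1-z^H)\le1-\varepsilon .
\end{equation}
In the next three lemmas $z\in(0,1)$ is fixed. A step whose contract enters at rank $\rho$ is {\em shallow} if $\kappa_l\ge\kappa_1$ for all $l\le\rho$, and {\em deep} otherwise. Every record is shallow.

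\begin{lemma}\label{lem:shallow}
A late shallow step with a contract of length $x$ satisfies $\Psi_z'\le\Psi_z/z-\varepsilon x$.
\end{lemma}
\begin{proof}
Summation by parts gives
\[
K(v')-\kappa_1x-\sum_{l\ge1}\kappa_{l+1}v_l=\sum_{l<\rho}(\kappa_1-\kappa_{l+1})(v'_l-v'_{l+1})\le0 .
\]
The difference $\kappa_l-z\kappa_{l+1}$ equals $z(1-Z)$ if $l$ is marked, and $0$ otherwise. Therefore
\[
zK(v')\le K(v)+z\kappa_1x-z(1-Z)U(v).
\]
Let the contract finish at time $T$, on the processor whose latest finish time was $\tau_j$. Then $\tau_j\le T-x$, and $\tau'$ is obtained by deleting $\tau_j$ and putting $T$ in front. Hence
\[
L(\tau)-zL(\tau')+zZT=z^{m+1-j}\tau_j+(1-z)\sum_{i>j}z^{m+1-i}\tau_i\le z\tau_j\le z(T-x).
\]
Combining the last two inequalities,
\[
z\Psi'_z\le\Psi_z+z(d\kappa_1-1)x+z(1-Z)\big(T-dU(v)\big).
\]
The lemma follows from~\eqref{eq:step} and~\eqref{eq:kappaone}.
\end{proof}

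A deep step could raise the potential by filling a large gap between consecutive lengths. The next lemma bounds such gaps, using the sign of the potential in an earlier state.

\begin{lemma}\label{lem:gaps}
Let $h\ge2$, and suppose that $\Psi_z\le0$ in all late states. Then all late states satisfy
\[
\sum_{u=0}^{R-1}(z^{u-R}-1)(v_{N-u-1}-v_{N-u})\le v_N .
\]
\end{lemma}
\begin{proof}
Consider the $N-1\ge R$ contracts of ranks $1,\dots,N-1$. Let $(v^\circ,\tau^\circ)$ be the state right after the $R$-th of them was completed. That step is late, because $v_N\to\infty$. The $R$ contracts completed so far from this set occupy the first $R$ ranks of $v^\circ$. So the step is a record, and
\begin{equation}\label{eq:past}
v^\circ_{R+1}\le v_N,\qquad v^\circ_{R+1-l}\ge v_{N-l}\quad(1\le l\le R).
\end{equation}
Put $\sigma=z+\dots+z^m$. Applying~\eqref{eq:step} to that step, and then using~\eqref{eq:kappa}, we get
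\begin{align*}
L(\tau^\circ)&\le\sigma\tau_1^\circ\le d\sigma\sum_{i=0}^{h-1}v^\circ_{R+1+im},\\
K(v^\circ)&\ge(1-Z^h)\sum_{l=1}^Rz^lv^\circ_{R+1-l}+\sigma\sum_{i=1}^{h-1}(1-Z^{h-i})\,v^\circ_{R+1+im}.
\end{align*}
Since $dK(v^\circ)\le L(\tau^\circ)$,
\[
(1-Z^h)\sum_{l=1}^Rz^lv^\circ_{R+1-l}
\le\sigma\Big(v^\circ_{R+1}+\sum_{i=1}^{h-1}Z^{h-i}v^\circ_{R+1+im}\Big)
\le\frac{z(1-Z^h)}{1-z}\,v^\circ_{R+1}.
\]
With~\eqref{eq:past} this gives $(1-z)\sum_{l=1}^Rz^{l-1}v_{N-l}\le v_N$. The left side equals
\[
(1-z^R)v_N+\sum_{u=0}^{R-1}(z^u-z^R)(v_{N-u-1}-v_{N-u}).
\]
Rearranging and dividing by $z^R$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:deep}
Suppose that $\Psi_z\le0$ in all late states. Then every late deep step satisfies $\Psi'_z\le\Psi_z$.
\end{lemma}
\begin{proof}
Let the contract have length $x$ and enter at rank $\rho$. No $\tau_i$ decreases, and their sum grows by at least $x$, so $L(\tau')\ge L(\tau)+Zx$. If $\rho>N$, then $K$ is unchanged and we are done.

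Otherwise there is an $l$ with $R<l\le\rho\le N$ and $\kappa_l<\kappa_1$. In particular $h\ge2$. For $\rho\le j\le N$, \eqref{eq:kappa} and~\eqref{eq:kappaone} give
\[
dZ\big(1-Z^{g(j)}\big)\le dZ\big(1-Z^{g(l)}\big)\le d\kappa_l<1 .
\]
We now use the hypothesis $R\ge H$. Since $r(j)\ge R+m$,
\[
d\kappa_j\le z^{r(j)+1-j-m}\le z^{H-j}=Z\,z^{N-j-R}.
\]
Also $x=v_N+\sum_{j=\rho}^N(v'_j-v_j)$ and $0\le v'_j-v_j\le v_{j-1}-v_j$. As $N-j<R$, we conclude that
\[
\Psi'_z-\Psi_z\le\sum_{j=\rho}^N(d\kappa_j-Z)(v_j'-v_j)-Zv_N
\le Z\Big(\sum_{j=\rho}^N(z^{N-j-R}-1)(v_{j-1}-v_j)-v_N\Big).
\]
This is at most $0$ by Lemma~\ref{lem:gaps}, whose summands are all nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $z\in(0,1)$, and suppose that $\Psi_z\le0$ in all late states. By Lemma~\ref{lem:shallow}, a late record leaves $\Psi_z\le-\varepsilon x\le-\varepsilon v_R$. By Lemmas~\ref{lem:shallow} and~\ref{lem:deep}, a late filler does not increase $\Psi_z$, and it does not change $v_R$. With $c=\varepsilon/(dh)\le1$ it follows that
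\begin{equation}\label{eq:margin}
\Psi_z\le-c\,\tau_1\quad\text{in all late states.}
\end{equation}
Note that $c$ does not depend on $z$. Moreover, \eqref{eq:margin} holds for $z=1$, since $\Psi_1=-\sum_i\tau_i$.

The weights in $\Psi_z$ are fixed polynomials in $z$, and all $v_l$ and $\tau_i$ are at most $\tau_1$. So there is a constant $C$ such that $|\Psi_z-\Psi_y|\le C\tau_1|z-y|$ in every state, for all $y,z\in[0,1]$. Fix an integer $k>C/c$. If~\eqref{eq:margin} holds for some $z\ge2/k$, then $\Psi_{z-1/k}\le0$ in all late states, and hence~\eqref{eq:margin} holds for $z-1/k$. Starting from $z=1$, we reach $z=1/k$ after finitely many applications. But $\Psi_0=0$, so $\Psi_{1/k}\ge-C\tau_1/k>-c\tau_1$, a contradiction.
\end{proof}

Together with Proposition~\ref{prop:upper} and Theorem~\ref{thm:block}, this gives the following.

\begin{corollary}\label{cor:exact}
If $a\ge1$, then $\Phi(a)\le\best<\Phi(a)+3/2$. If in addition $m\mid q$, then $\best\le\Phi(a)+6/\lfloor a\rfloor$. If $m\mid q$ and $n+1=kq$ for an integer $k\ge2$, then
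\[
\best=\frac{k^k}{(k-1)^{k-1}} .
\]
\end{corollary}

\subsection{Exponential schedules}\label{sec:exp}

\begin{proposition}\label{prop:strict}
If $m\mid q$, $q\mid n+1$ and $1<m<q$, then $\bestexp>\best$.
\end{proposition}
\begin{proof}
Deal $b^{q-1},\dots,b,1$ cyclically, as in Lemma~\ref{lem:deal}. The unique heaviest processor contains $b^{m-1}$ and has load $U>b^{m-1}$. The lightest contains $1$ and has load $b^{1-m}U$. After these two contracts are exchanged, every load is below $U$. So the first inequality of~\eqref{eq:expbounds} is strict for every $b$, and $\bestexp>\Phi(a)=\best$.
\end{proof}

For example, let $m\ge2$, $q=2m$ and $n=4m-1$, so that $\best=4$. Pairing $b^i$ with $b^{2m-1-i}$ in~\eqref{eq:exp} gives
\[
\bestexp\ge\min_{0<y<1}\frac1{y^2(1-y)(1+y^{2-1/m})}.
\]
The right side exceeds $4$ and increases with $m$. Numerically, it is about $4.28$ for $m=2$ and tends to about $4.53$. The optimal block schedule is round-robin in these cases. Thus no reduction to geometric sequences can hold for this measure, even within the round-robin class.

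We next remove the divisibility conditions, for large $n$.

\begin{theorem}\label{thm:beat}
Fix $m,q$ with $q>m$ and $m\nmid q-1$. For all sufficiently large $n$, some round-robin schedule has $q$-deficiency at most $\bestexp-e/(4H)$.
\end{theorem}

Write $q=(h-1)m+s$, so that $h\ge2$ and $2\le s\le m$. A {\em profile} of period $P$ is a nondecreasing sequence $(\zeta_k)_{k\in\mathbb Z}$ with $\zeta_{k+P}=\zeta_k+P$. Let $\mu$ be the mean of $\zeta_k-k$ over a period. Split $\zeta_{k+1},\dots,\zeta_{k+sh}$ into $s$ groups of $h$ terms so as to minimize the largest group mean, and call this minimum $M_k$. Define
\[
\gamma(\zeta)=\min_k(M_k-k)-\mu .
\]

\begin{lemma}\label{lem:profile}
Fix a profile whose period is coprime to $m$. As $n\to\infty$, uniformly for $c\in[1/2,2]$, the round-robin schedule with lengths $x_k=e^{c\zeta_k/n}$ has $q$-deficiency
\[
\frac{e^c}{cH}\Big(n+c\big(1+\tfrac m2-\gamma(\zeta)\big)\Big)+O(1/n).
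\]
\end{lemma}
\begin{proof}
Let $\delta=c/n$. The finish time $G_k$ is at most $\bar G_k=\sum_{j\ge0}e^{\delta\zeta_{k-jm}}$, and $G_k/\bar G_k\to1$ as $k\to\infty$. By coprimality, the periodic sequence $\zeta_i-i$ has mean $\mu$ on each residue class modulo $m$. Expanding $e^{\delta(\zeta_i-i)}$ to first order therefore gives
\[
\bar G_k=\frac{e^{\delta k}}{\delta m}\Big(1+\delta\big(\mu+\tfrac m2\big)+O(\delta^2)\Big).
\]

The lengths $x_{k+1},\dots,x_{k+q}$ agree up to a factor $1+O(\delta)$. For large $n$, a processor with more of them thus has the larger load. An optimal assignment puts at most $h$ on each processor, and hence exactly $h$ on at least $s$ processors. It is best to give the $sh$ shortest contracts to $s$ processors, and $h-1$ contracts to each of the others. Hence
\[
\OPT(x_{k+1},\dots,x_{k+q})=he^{\delta k}\big(1+\delta(M_k-k)+O(\delta^2)\big).
\]
Both estimates are uniform in $k$. By~\eqref{eq:rr} and periodicity, the $q$-deficiency is the maximum over $k$ of $\bar G_{k+n+1}$ divided by this makespan.
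\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beat}]
Exponential schedules have the profile $\zeta_k=k$. Let $\gamma_0$ be its value. By~\eqref{eq:expbounds} and Proposition~\ref{prop:upper}, the best base satisfies $b^R/(R\ln b)\le e(1+1/a)$, so $n\ln b\to1$. Since $e^c/c\ge e$, Lemma~\ref{lem:profile} gives
\begin{equation}\label{eq:expasym}
\bestexp\ge\frac eH\Big(n+1+\frac m2-\gamma_0\Big)-o(1).
\end{equation}

To bound $\gamma_0$, write $1,\dots,sh$ in $h$ rows of $s$ consecutive numbers, and give each group one entry of each row. Two rows dealt in opposite orders contribute equally to all groups. If $h$ is odd, set three rows aside and normalize each to $0,\dots,s-1$. From the first two, give group $j$ the entries $j$ and $(j+\lfloor s/2\rfloor)\bmod s$. The resulting sums are consecutive integers if $s$ is odd. They are $\frac s2,\frac s2,\frac s2+2,\frac s2+2,\dots$ if $s$ is even. Deal the third row in the order opposite to these sums. The totals of the groups then differ by at most $1$. Their mean $h(sh+1)/2$ is an integer or a half-integer, and the latter requires $h\ge3$. Therefore
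\[
\gamma_0\le\frac{sh+1}2+\frac16 .
\]

We now construct a better profile. Start from $h\lceil k/h\rceil$, which consists of runs of $h$ equal terms. In $\nu$ of every $s$ consecutive runs, chosen periodically, add $h$ to the last term. The result is a profile $\zeta$ of period $sh$, with $0\le\zeta_k-k\le h$. The sums $\Sigma_k=\zeta_{k+1}+\dots+\zeta_{k+sh}$ are multiples of $h$ and satisfy $\Sigma_{k+1}=\Sigma_k+sh$. Increasing $\nu$ by one adds $h$ to each of them. So we can choose $\nu\in\{0,\dots,s-1\}$ with $\Sigma_k\equiv h\pmod{sh}$ for all $k$. Every group mean is an integer, and hence
\[
M_k\ge\Big\lceil\frac{\Sigma_k}{sh}\Big\rceil=k+\frac{sh+1}2+\mu+1-\frac1s .
\]
Thus $\gamma(\zeta)\ge\gamma_0+1/3$.

It remains to make the period coprime to $m$. Let $k_0=sh+h$, and let $P\ge24k_0^2$ be coprime to $m$. Put $\zeta'_k=\max(\zeta_k,k_0)$ for $0\le k<P$, and extend by $\zeta'_{k+P}=\zeta'_k+P$. This is a profile, and $\zeta'_k\ge\zeta_k$ for $0\le k<P+sh$. So $\min_k(M_k-k)$ does not decrease, while $\mu$ grows by at most $k_0^2/P$ through the raised terms and by at most $k_0^2/P$ through the incomplete last period of $\zeta$, the latter bound being strict. Hence $\gamma(\zeta')>\gamma_0+1/4$. Apply Lemma~\ref{lem:profile} to $\zeta'$ with $c=1$, and compare with~\eqref{eq:expasym}.
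\end{proof}

\subsection{A tight bound for $m$ dividing $q-1$ and large $n$}\label{sec:one}

If $q=(h-1)m+1$ and the lengths are nearly equal, a single processor determines the makespan, and there are no loads to balance. We show that neither uneven lengths nor fillers can then help.

\begin{theorem}\label{thm:one}
Fix $m,q$ with $q>m$ and $m\mid q-1$. For all sufficiently large $n$,
\[
\best=\bestexp=E,\qquad\text{where } E=\min_{b>1}\frac{b^{n+m}(b-1)}{(b^m-1)(b^h-1)} .
\]
\end{theorem}
\begin{proof}
Some processor receives $h$ contracts, so $\OPT(1,\dots,b^{q-1})\ge1+\dots+b^{h-1}$, and $\bestexp\le E$ by~\eqref{eq:exp}. By Proposition~\ref{prop:upper}, it suffices to rule out a schedule whose $q$-deficiency $d$ satisfies $d<\min\{E,e(a+1)\}$. For large $n$, this assumption and Theorem~\ref{thm:lower} give $R\le dH\le3R$.

We use the terms of Section~\ref{sec:general}. Let $w_1\le w_2\le\cdots$ be the lengths of the records, and let $S_j=w_1+\dots+w_j$. Call the completion of the $(j+R)$-th record {\em event $j$}, and let $t_j$ be its time. Records leave the first $R$ ranks in order of length, so $v_R=w_j$ just before event $j$. Let $F_j$ be the total length of the fillers that precede event $j$. Each of them is shorter than $w_j$. All inequalities below are for large $j$.

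Consider the first $j+R$ records and the fillers that precede event $j-m+1$. On each processor, their total length is at most the finish time of the last of them. The $m$ latest finish times in this set are $t_{j-m+1},\dots,t_j$. With~\eqref{eq:step}, this gives
\begin{equation}\label{eq:work}
S_{j+R}+F_{j-m+1}\le\sum_{l=0}^{m-1}t_{j-l}\le dH\,w_j .
\end{equation}
It follows that $w_{j+\lceil R/2\rceil}\le6w_j$. It also follows that $S_j\le dHw_j$, so $S_j$ and $w_j$ grow at least geometrically. The radius of convergence $z_0$ of $\sum_jw_jz^j$ thus satisfies $6^{-2/R}\le z_0<1$.

Put $\Lambda=q+m$, which is at most $R/2$ for large $n$, and
\[
D_j=d\sum_{l=0}^{m-1}\sum_{i=1}^hw_{j-l-q+i}-S_{j+R}.
\]
We have $D_j\ge dHw_{j-\Lambda}-S_{j+R}$ and $w_{j+R}\le36w_j$. Applying~\eqref{eq:work} at $j-2\Lambda$ we obtain, with $C=72\Lambda$,
\begin{equation}\label{eq:always}
D_j\ge F_{j-3\Lambda}+R\,(w_{j-\Lambda}-w_{j-2\Lambda})-Cw_j .
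\end{equation}

Call $j$ {\em steep} if $w_j-w_{j-\Lambda}>w_j/h$, and {\em crowded} if $F_j-F_{j-\Lambda}>w_{j-\Lambda}$. Suppose that $j$ is neither. Then no filler before event $j$ is longer than $w_{j-\Lambda}$. So, for $0\le l<m$, the lengths $v_R,\dots,v_n$ just before event $j-l$ are $w_{j-l},\dots,w_{j-l-q+1}$. Put the $h$ shortest on one processor, and $h-1$ on each of the others. Since $(h-1)w_j\le hw_{j-\Lambda}$, the first processor has the largest load. Now~\eqref{eq:step} and~\eqref{eq:work} give $D_j\ge F_{j-3\Lambda}$.

Let $\xi_j=w_j$ if $j$ is steep and $\xi_j=0$ otherwise. Define $\eta_j$ in the same way for crowded $j$, so that $\eta_j\le6(F_j-F_{j-\Lambda})$. For large $n$,
\begin{equation}\label{eq:combined}
D_j\ge F_{j-3\Lambda}+\frac R{2h}\,\xi_{j-\Lambda}-C(\xi_j+\eta_j).
\end{equation}
Indeed, if $j-\Lambda$ is steep, this follows from~\eqref{eq:always} and $w_j\le6w_{j-\Lambda}$. Otherwise it follows from~\eqref{eq:always} when $j$ is steep or crowded, and from the previous paragraph when it is neither.

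Let $z\in[z_0-1/n,z_0)$ and let $J$ be large. For a sequence $y$, write $\hat y=\sum_{j\ge J}y_jz^j$. The sequences $S,F,\xi$ are $O(w_j)$, and $w_{j+1}\le6w_j$. Replacing $y_j$ by $y_{j-i}$, for a fixed integer $i$, thus changes $\hat y$ into $z^i\hat y+O(w_Jz^J)$ for each of these sequences and for $w$. The implied constants may depend on $n$ and on the schedule, but not on $J$ or $z$. Summing~\eqref{eq:combined}, and using $S_j-S_{j-1}=w_j$, we get
\[
\chi(z)\,\hat w\ge\big(z^{3\Lambda}-6C(1-z^\Lambda)\big)\hat F+\Big(\frac{Rz^\Lambda}{2h}-C\Big)\hat\xi-O(w_Jz^J),
\]
where
\[
\chi(z)=d\,\frac{z^{q-h}(1-z^m)(1-z^h)}{(1-z)^2}-\frac{z^{-R}}{1-z}.
\]
Since $z\ge6^{-2/R}-1/n$, the coefficients of $\hat F$ and $\hat\xi$ are positive once $n$ is large in terms of $m$ and $q$. On the other hand, taking $b=1/z_0$ in the definition of $E$ shows that $\chi(z_0)<0$.

Letting $z\uparrow z_0$, we find a constant $C'$ such that $\sum_{j\ge J}w_jz_0^j\le C'w_Jz_0^J$ for all large $J$. Each of these tails is then at most $1-1/C'$ times the previous one. So the radius of convergence exceeds $z_0$, a contradiction.
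\end{proof}

If $q\le m$, the two bounds in~\eqref{eq:expbounds} coincide, and $\bestexp=\Phi(a)$. Theorems~\ref{thm:lower}, \ref{thm:beat} and~\ref{thm:one} therefore give the classification.

\begin{corollary}
For fixed $m,q$ and all sufficiently large $n$, some exponential schedule has optimal $q$-deficiency if and only if $q\le m$ or $m\mid q-1$.
\end{corollary}

\section{Conclusion}

For $a\ge1$ we determined the optimal deficiency under subset queries up to an additive constant, and exactly when $m\mid q$ and $q\mid n+1$. The makespan in the definition of the deficiency turns out to affect the form of optimal schedules. For large $n$, exponential schedules can be improved precisely when the offline solution must balance two or more heaviest processors, each holding two or more contracts.

Two cases are not settled here. The first is $a<1$, which includes the setting of~\cite{AL} in which all of several problems are queried. The hypothesis $a\ge1$ enters the proof of Theorem~\ref{thm:lower} only in Lemma~\ref{lem:deep}. The second is the additive constant for large $n$, when $q>m$ and $q\bmod m\notin\{0,1\}$. Lemma~\ref{lem:profile} turns every profile of period coprime to $m$ into an upper bound, but we do not know the best profile, or whether profiles suffice.

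\end{document}
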